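\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}

\title{Bilinear optimal control for a two-sidedly degenerate chemotaxis model in the plane: optimality conditions without regularity assumptions on the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the bilinear optimal control of a volume-filling chemotaxis system in a smooth planar domain, with a diffusion coefficient $a(N)$ vanishing like a power at the densities $N=0$ and $N=1$. Chamoun, Saad, Sayah and Serhal derived optimality conditions for this problem formally, and solved the adjoint system under regularity assumptions on the unknown density. We make assumptions on the data only: a bounded density target, a compatible $W^{2,\infty}$ initial concentration, and a balance between $a$ and the sensitivity $\chi$. For $a=(N(1-N))^k$ and $\chi=(N(1-N))^l$, $l\ge1$, the balance reads $k<2l$. Empty and saturated regions are allowed. We prove that the density is a Lipschitz function of the control with values in $L^1$, and that every local minimizer satisfies the first-order optimality system, whose first adjoint equation is posed on $\{0<N<1\}$. If $\chi\in C^2$ and the degeneracy is at most linear, in the sense of a bound on $a'/a$ which allows $a=N(1-N)$, then the adjoint state is unique, and the control-to-state map and the reduced cost are of class $C^1$. For $l=1$ and every $k\in(1,2)$, an example without signal production shows that the adjoint state need not be unique.
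\end{abstract}

\section{Introduction}

In the model of Keller and Segel \cite{KS}, cells diffuse and climb the gradient of a substance that they produce. Since cells occupy space, their directed motion should stop when a maximal density is reached. This is the volume-filling effect \cite{HP}. If the random motion also stops at zero and at maximal density, the population can form empty and saturated regions, bounded by free boundaries.

Such a population can be steered by adding or removing the substance at a rate proportional to its concentration. Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary and outer normal $\nu$, let $\Omega_c\subset\Omega$ be open, and set $Q_T=(0,T)\times\Omega$, $Q_c=(0,T)\times\Omega_c$. The density $N$ and the concentration $C$ solve
\begin{equation}\label{sys}
\begin{cases}
\partial_tN-\nabla\cdot(a(N)\nabla N)+\nabla\cdot(\chi(N)\nabla C)=0&\text{in }Q_T,\\
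\partial_tC-\Delta C=\alpha N-\beta C+fC1_{\Omega_c}&\text{in }Q_T,\\
a(N)\partial_\nu N=\partial_\nu C=0&\text{on }(0,T)\times\partial\Omega,\\
N(0)=N_0,\quad C(0)=C_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\alpha,\beta\ge0$, the function $f$ is the control, and both $a$ and $\chi$ vanish at $0$ and at $1$. We write $A(s)=\int_0^sa$.

For $f=0$, weak solutions were constructed by Lauren\c cot and Wrzosek \cite{LW} for one-sided degeneracy, and by Bendahmane, Karlsen and Urbano \cite{BKU} for two-sided degeneracy. Uniqueness is usually proved in $H^{-1}$, under the condition
\begin{equation}\label{old}
(\chi(s_1)-\chi(s_2))^2\le K(s_1-s_2)(A(s_1)-A(s_2)).
\end{equation}
See \cite{LW}, \cite[Theorem 2.3]{CSSS} and the recent extension \cite{SY}. This condition forces $\chi'^2\le Ka$, and so excludes $\chi(s)=s(1-s)$. For that sensitivity and $a(s)=s^{m-1}(1-s)$, $1<m\le2$, Geltner, J\"ungel and Zhang \cite{GJZ} proved weak--strong uniqueness, the strong solution being separated from $0$ and $1$.

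When the diffusion is linear, optimality conditions for bilinear control of chemotaxis are well developed; see \cite{GMR,BGPR,GMRV}. The degenerate problem was introduced by Chamoun, Saad, Sayah and Serhal \cite{CSSS}, whose paper is the closest to ours. They prove that an optimal control exists, and obtain an adjoint system and a variational inequality by formal differentiation of a Lagrangian. Their Theorems 4.3 and 4.6 give weak solutions of the adjoint system. These theorems assume that $\chi/a$ vanishes at $0$ and $1$, that $\sqrt{a(N)}\nabla N\in L^\infty(Q_T)$, and either that $a(N)$ has finitely many zeros or that $a(N),\chi(N)\in L^2(0,T;H^2(\Omega))$. They also assume $a'(N)\le\kappa a(N)$. As an inequality on $[0,1]$, this would give $a\equiv0$ by Gronwall's lemma. If it is required only at the values taken by $N$, then for $a(s)=(s(1-s))^k$ it forbids all small positive densities.

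In this paper we remove all the assumptions on the state, and we prove that the optimality system is a necessary condition. We assume that $a$ vanishes like a power and that $a,\chi$ satisfy a condition weaker than \eqref{old}. We also require a bounded density target and a regular initial concentration. When the degeneracy is at most linear and $\chi\in C^2$, we prove in addition that the adjoint state is unique and that it gives the Fr\'echet derivative of the cost.

The main difficulty is the term $\nabla\cdot(\chi(N)\nabla p)$ in the equation for the second adjoint variable $q$. It makes $q$ a singular integral of $p$. The natural estimate for the degenerate equation of $p$ is in $L^\infty$, where singular integrals are unbounded. We add to $p$ a heat potential of $\chi(N)p$, after which the singular integral appears only multiplied by $a(N)$. It can then be handled, uniformly in the ellipticity, by the maximum principle of Krylov \cite{Kr} and Tso \cite{Tso}, which we adapt to Neumann conditions. Uniqueness comes from an identity for $\int w(N)e^{\lambda p}$, with $w(s)$ comparable to $\sqrt{s(1-s)}$ and $\lambda\to\infty$. We also use the classical duality method for filtration equations \cite{Va}, a weighted Hessian inequality of the type studied in \cite{AB}, Barbu's adapted penalization \cite{Ba}, and Yudovich's idea of exploiting the growth of $L^\lambda$ norms \cite{Yu}.

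The paper is organized as follows.
\begin{itemize}
\item Section 2 contains the assumptions and the main results.
\item Section 3 treats the direct problem, by means of non-degenerate approximations and of an estimate for their dual systems.
\item Section 4 proves the optimality conditions, and then studies the uniqueness of the adjoint state.
\item Section 5 lists what remains open.
\end{itemize}

\section{Preliminaries and Main results}

Set $\sigma(s)=s(1-s)$. Throughout the paper we assume that, for some $K_0,k_0,k_1>0$ and $\eta\in(0,1]$,
\begin{align}
&a\in C[0,1]\cap C^1(0,1),\qquad K_0^{-1}s^{k_0}(1-s)^{k_1}\le a(s)\le K_0s^{k_0}(1-s)^{k_1},\label{Ha}\\
&\chi\in C^1[0,1],\qquad\chi(0)=\chi(1)=0,\qquad\sigma^{2-\eta}\chi'^2\le K_0a,\label{Hchi}\\
&N_0\in L^\infty(\Omega),\quad0\le N_0\le1,\qquad0\le C_0\in W^{2,\infty}(\Omega),\quad\partial_\nu C_0=0.\label{H0}
\end{align}
Controls are extended by zero outside $Q_c$. The letter $K$ denotes constants depending only on the data and on a bound $R$ for the $L^\infty$ norms of the controls involved. We write $\|\cdot\|_r$ for the norm of $L^r(Q_T)$, $Q^\tau=(\tau,T)\times\Omega$, $\mathcal D=C_c^\infty(0,1)$ and
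\[
X_r(\tau)=\{z\in W^{2,1}_r(Q^\tau):\ \partial_\nu z=0\},\qquad X_r=X_r(0).
\]
By the Gagliardo--Nirenberg inequality, bounded elements of $X_2(\tau)$ have their gradient in $L^4(Q^\tau)$, and hence form an algebra. We use the notion of solution of \cite{CSSS}.

\begin{definition}\label{defweak}
A \emph{weak solution} of \eqref{sys} is a pair with $0\le N\le1$, $0\le C\in L^\infty(Q_T)$,
\[
A(N),\,C\in L^2(0,T;H^1(\Omega)),\qquad\partial_tN,\,\partial_tC\in L^2(0,T;H^1(\Omega)'),
\]
which takes the initial values and satisfies, for all $\varphi\in L^2(0,T;H^1(\Omega))$,
\begin{align}
&\int_0^T\langle\partial_tN,\varphi\rangle+\iint_{Q_T}(\nabla A(N)-\chi(N)\nabla C)\cdot\nabla\varphi=0,\label{weakN}\\
&\int_0^T\langle\partial_tC,\varphi\rangle+\iint_{Q_T}\nabla C\cdot\nabla\varphi=\iint_{Q_T}(\alpha N-\beta C+fC)\varphi.\notag
\end{align}
\end{definition}

\begin{theorem}\label{thdirect}
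Assume \eqref{Ha}--\eqref{H0}. For each $f\in L^\infty(Q_c)$, system \eqref{sys} has a unique weak solution $S(f)=(N,C)$. It satisfies $\nabla C\in L^\infty(Q_T)$, $\chi(N)\in L^2(0,T;H^1(\Omega))$, and $w(N)\in X_2(\tau)$ for all $w\in\mathcal D$, $\tau>0$. If $(N_i,C_i)=S(f_i)$ and $\|f_i\|_\infty\le R$, then
\begin{equation}\label{lip}
\|N_1-N_2\|_{L^\infty(0,T;L^1)}+\|C_1-C_2\|_2\le K\|f_1-f_2\|_2.
\end{equation}
\end{theorem}

Fix $\gamma_N,\gamma_C,\gamma_f\ge0$, real numbers $f_{\min}\le f_{\max}$, and targets
\begin{equation}\label{Hd}
N_d\in L^\infty(Q_T),\qquad C_d\in L^2(Q_T).
\end{equation}
The control problem is to minimize
\[
j(f)=\frac{\gamma_N}2\|N-N_d\|_2^2+\frac{\gamma_C}2\|C-C_d\|_2^2+\frac{\gamma_f}2\|f\|_2^2,\qquad(N,C)=S(f),
\]
over $\mathcal F=\{f\in L^\infty(Q_c):f_{\min}\le f\le f_{\max}\}$. Local minimizers are understood in the $L^\infty$ topology, so they include those for the $L^2$ topology. With
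\[
Lp=-\partial_tp-a(N)\Delta p-\chi'(N)\nabla C\cdot\nabla p,
\]
the adjoint system of \cite{CSSS} reads
\begin{equation}\label{adj}
Lp=\alpha q+g,\qquad-\partial_tq-\Delta q+(\beta-f)q+\nabla\cdot(\chi(N)\nabla p)=h,
\end{equation}
with no-flux conditions, $p(T)=q(T)=0$, and
\begin{equation}\label{gh}
g=\gamma_N(N-N_d),\qquad h=\gamma_C(C-C_d).
\end{equation}

Let $Q^*=\{0<N<1\}$. We denote by $\mathcal P$ the space of all $p\in L^\infty(Q_T)$ which vanish outside $Q^*$ and satisfy
\[
w(N)p\in X_2(\tau),\qquad(w(N)p)(T)=0\qquad\text{for all }w\in\mathcal D,\ \tau>0.
\]
On $\{w(N)=1\}$, we define the derivatives of $p$ and $N$ as those of $w(N)p$ and $w(N)N$. Two Sobolev functions which agree on a measurable set have the same derivatives a.e.\ on it, so these derivatives are well defined a.e.\ in $Q^*$.

\begin{definition}\label{defadj}
Let $(g,h)\in L^\infty(Q_T)\times L^2(Q_T)$. A \emph{solution} of \eqref{adj} is a pair $(p,q)\in\mathcal P\times L^2(Q_T)$ such that $Lp=\alpha q+g$ a.e.\ in $Q^*$ and, with $m=\chi(N)$ and $\rho=\beta-f$,
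\begin{equation}\label{vw}
\iint_{Q_T}q(\partial_t\varphi-\Delta\varphi+\rho\varphi)+\iint_{Q_T}p\,\nabla\cdot(m\nabla\varphi)=\iint_{Q_T}h\varphi
\quad\text{for all }\varphi\in X_2\text{ with }\varphi(0)=0.
\end{equation}
\end{definition}

Both $m$ and $\nabla m$ vanish a.e.\ outside $Q^*$. The values of $p$ there do not affect $q$, and setting them to zero is a normalization. Our main result is the following.

\begin{theorem}\label{thopt}
Assume \eqref{Ha}--\eqref{H0} and \eqref{Hd}.
\begin{enumerate}
\item[(i)] For every $f\in L^\infty(Q_c)$ and $(g,h)\in L^\infty(Q_T)\times L^2(Q_T)$, system \eqref{adj} has a solution with
\begin{equation}\label{bound}
\|p\|_\infty+\|q\|_4\le K\big(\|g\|_{L^1(0,T;L^\infty)}+\|h\|_2\big).
\end{equation}
\item[(ii)] The functional $j$ attains its minimum on $\mathcal F$. For every local minimizer $\bar f$, with state $(N,C)$, there is a solution of \eqref{adj}--\eqref{gh} satisfying \eqref{bound} and
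\begin{equation}\label{vi}
\iint_{Q_c}(\gamma_f\bar f+Cq)(f-\bar f)\ge0\qquad\text{for all }f\in\mathcal F.
\end{equation}
In particular, if $\gamma_f>0$, then $\bar f=\min\{f_{\max},\max\{f_{\min},-Cq/\gamma_f\}\}$ a.e.\ in $Q_c$.
\item[(iii)] If $\eta=1$ and $\sigma|a'|\le K_0a$, the solutions in (i) and (ii) can be chosen with $q\in L^2(0,T;H^1(\Omega))$ and $\partial_tq\in L^2(0,T;H^1(\Omega)')$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thuniq}
Assume \eqref{Ha}--\eqref{H0}, \eqref{Hd} and, for some $\kappa\ge0$,
\begin{equation}\label{Hlin}
\chi\in C^2[0,1],\qquad|a'|\le\Big(\frac1\sigma+\kappa\Big)a\quad\text{on }(0,1).
\end{equation}
Then the solution of \eqref{adj} is unique for all $f,g,h$ as above. The maps $S:L^\infty(Q_c)\to L^1(Q_T)\times L^2(Q_T)$ and $j:L^\infty(Q_c)\to\mathbb R$ are continuously Fr\'echet differentiable, and
\[
j'(f)\hat f=\iint_{Q_c}(\gamma_ff+Cq)\hat f,
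\]
where $(p,q)$ solves \eqref{adj}--\eqref{gh}.
\end{theorem}

\begin{proposition}\label{sharp}
Let $a=\sigma^k$ with $1<k<2$, $\chi=\sigma$, $\alpha=0$, and let $\Omega=\Omega_c$ be the unit disc. There are data satisfying \eqref{H0} and a smooth control for which \eqref{adj}, with $g=h=0$, has a solution with $q\ne0$. Thus the uniqueness statement fails if $1/\sigma$ in \eqref{Hlin} is replaced by any larger multiple of it.
\end{proposition}

\begin{remark}
For $a=\sigma^k$ and $\chi=\sigma^l$ with $l\ge1$, assumptions \eqref{Ha}--\eqref{Hchi} hold exactly when $0<k<2l$. By comparison, \eqref{old} requires $k\le2l-2$. The bound on $a'$ in \eqref{Hlin} holds for $a=s^{k_0}(1-s)^{k_1}$ with $k_0,k_1\le1$, and for every $a\in C^2[0,1]$ which is positive on $(0,1)$ and has simple zeros at $0$ and $1$. All three theorems therefore apply to $a=\chi=\sigma$. Four of our assumptions on the data are not made in \cite{CSSS}: the power bounds in \eqref{Ha}, the smoothness of $\partial\Omega$ beyond $C^2$, the regularity of $C_0$, and the boundedness of $N_d$.
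\end{remark}

\section{Global existence, uniqueness and stability for problem \eqref{sys}}

\subsection{Construction of approximating solutions}

We call $C$ an \emph{admissible signal} if it solves
\begin{equation}\label{signal}
\partial_tC-\Delta C+(\beta-f)C=\alpha U,\qquad\partial_\nu C=0,\qquad C(0)=C_0,
\end{equation}
for some measurable $U$ and $f$ with $0\le U\le1$ and $|f|\le R$. By the maximum principle and $L^r$ theory \cite{LSU}, admissible signals are nonnegative and form a bounded set in $X_r$ for every $r<\infty$. This set is closed under uniform limits, and hence compact for the norm $\|C\|_\infty+\|\nabla C\|_\infty$. The second component of any weak solution is an admissible signal.

For $0<\eps\le1/4$ put
\[
a_\eps(s)=a(\eps+(1-2\eps)s),\qquad A_\eps(s)=\frac{A(\eps+(1-2\eps)s)}{1-2\eps}.
\]
Then $A_\eps'=a_\eps\in C^1[0,1]$ is positive, $a\le Ka_\eps$, and $a_\eps\to a$ uniformly and in $C^1_{\rm loc}(0,1)$. With $e^{t\Delta}$ the Neumann heat semigroup, consider
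\begin{equation}\label{visc}
\partial_tN-\Delta A_\eps(N)=F:=-\nabla\cdot(\chi(N)\nabla C),\qquad\partial_\nu N=0,\qquad N(0)=e^{\eps\Delta}N_0.
\end{equation}
This problem is uniformly parabolic, and the following facts are classical. It has a solution for every admissible signal, and so does the coupled system \eqref{signal}--\eqref{visc} with $U=N$. These solutions satisfy $0\le N\le1$ and are bounded in each $X_r$, $r<\infty$, by a constant depending on $\eps$ and $r$. Indeed, Schauder's fixed point theorem gives a weak solution when $\chi$ is extended by zero and $a_\eps$ by constants. Testing with $N^-$ and $(N-1)^+$ gives the confinement. The De Giorgi--Nash, Schauder and $L^r$ estimates \cite{LSU,Li} then give in turn the H\"older continuity of $N$, that of $\nabla N$, and the bound in $X_r$.

\subsection{Uniform estimates and compactness}

From now on $K$ is independent of $\eps$. By a solution for $\eps=0$ we mean a function $N$ with the properties listed in Definition \ref{defweak} which satisfies \eqref{weakN} for a given admissible signal. In this case $\nabla N=\nabla A(N)/a(N)$ on $\{0<N<1\}$.

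\begin{lemma}\label{entropy}
Let $0\le\eps\le1/4$ and let $N$ be a solution for an admissible signal. For every continuous $\psi\ge0$ on $(0,1)$,
\begin{equation}\label{ent}
\iint_{\{0<N<1\}}a_\eps(N)\psi(N)|\nabla N|^2\le K\int_0^1\sigma\psi.
\end{equation}
Moreover $\chi(N)\in L^2(0,T;H^1(\Omega))$, and
\begin{equation}\label{tail}
\|\nabla\chi(N)\|_2+\|F\|_2\le K,\qquad\iint_{\{\sigma(N)\le\delta\}}|\nabla\chi(N)|^2\le K\delta^\eta\quad(\delta>0).
\end{equation}
\end{lemma}

\begin{proof}
By monotone convergence we may take $\psi$ with compact support. Let $\Phi''=\psi$, $\Phi(0)=\Phi(1)=0$, and $\Gamma(s)=\int_0^s\chi\psi$. Green's formula on $(0,1)$ and $|\chi|\le K\sigma$ give $|\Phi|+|\Gamma|\le K\int_0^1\sigma\psi$. Since $\Phi'(N)$ is a Lipschitz function of $A_\eps(N)$, it is an admissible test function. The chain rule in time (for $\eps=0$, see \cite[Lemma 1.5]{AL} and \cite[Lemma 4]{Ca}) gives, for a.e.\ $t$,
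\[
\int_\Omega\Phi(N(t))-\int_\Omega\Phi(N(0))+\int_0^t\!\!\int_\Omega a_\eps(N)\psi(N)|\nabla N|^2=-\int_0^t\!\!\int_\Omega\Gamma(N)\Delta C.
\]
This proves \eqref{ent}. Let $N^\delta=\min\{\max\{N,\delta\},1-\delta\}$. Since $\chi'^2\le Ka_\eps\sigma^{\eta-2}$, estimate \eqref{ent} with $\psi=\sigma^{\eta-2}$ shows that $\chi(N^\delta)\to\chi(N)$ in $L^2(0,T;H^1)$ as $\delta\to0$, and gives the first bound in \eqref{tail}. For the second, multiply $\psi$ by a cutoff supported in $\{\sigma\le2\delta\}$.
\end{proof}

\begin{lemma}\label{higher}
There is $r_0>2$ such that all solutions of \eqref{visc} satisfy
\begin{equation}\label{r0}
\|\nabla\chi(N)\|_{L^1(0,T;L^{r_0})}\le K.
\end{equation}
If $W'\in\mathcal D$ and $\tau>0$, then $W(N)$ is bounded in $X_2(\tau)$, uniformly in $\eps$ and in the signal.
\end{lemma}

\begin{proof}
Let $v=A_\eps(N)$, so that $\partial_tv=a_\eps(N)(\Delta v+F)$. By \eqref{ent}, $\|\nabla v\|_2\le K$. Multiplying the equation by $-t\Delta v$ and using \eqref{tail}, we get
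\begin{equation}\label{lap}
\iint_{Q_T}t\,a_\eps(N)|\Delta v|^2\le K.
\end{equation}
The values of $v$ lie in a compact subset of $(0,V)$, where $V=A(1)/(1-2\eps)$. Put $k=\max\{k_0,k_1\}$, $\theta=k/(k+1)$ and $\omega(s)=(s(V-s))^\theta$. By \eqref{Ha} and direct differentiation,
\[
\omega(v)\le Ka_\eps(N),\qquad-\omega''\ge K^{-1},\qquad\omega'^2\le\frac\theta{1-\theta}\,\omega|\omega''|.
\]
Multiply $(\Delta v)^2-|D^2v|^2=\nabla\cdot(\Delta v\nabla v-D^2v\nabla v)$ by $\omega(v)$ and integrate by parts twice. For smooth $v$ with $\partial_\nu v=0$, this gives
\[
\int_\Omega\omega|D^2v|^2+\frac12\int_\Omega|\omega''||\nabla v|^4
=\int_\Omega\omega|\Delta v|^2+\frac32\int_\Omega\omega'|\nabla v|^2\Delta v+\int_{\partial\Omega}\omega\,D^2v\nabla v\cdot\nu.
\]
The Neumann condition implies $|D^2v\nabla v\cdot\nu|\le K|\nabla v|^2$ on $\partial\Omega$. By the trace inequality in $W^{1,1}$, the boundary term is at most
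\[
K\int_\Omega\big(\omega|\nabla v|^2+\omega|\nabla v||D^2v|+|\omega'||\nabla v|^3\big).
\]
Young's inequality now yields $\int_\Omega|\nabla v|^4\le K\int_\Omega(\omega|\Delta v|^2+|\nabla v|^2)$. By density this holds for our $v(t)$, for a.e.\ $t$. With \eqref{lap},
\begin{equation}\label{four}
\iint_{Q_T}t|\nabla v|^4\le K.
\end{equation}

On $\{0<N<1\}$, the function $I=(a_\eps\sigma^{\eta/2-2})(N)|\nabla N|^2$ is bounded in $L^1$ by \eqref{ent}, and
\[
|\nabla\chi(N)|^2\le K\sigma(N)^{\eta/2}I,\qquad|\nabla\chi(N)|^4\le K\sigma(N)^{-4k}|\nabla v|^4.
\]
Choose $\vartheta\in(0,1)$ with $4k\vartheta\le(1-\vartheta)\eta/2$, and let $r_0=2+2\vartheta$. Then
\begin{equation}\label{weighted}
\iint_{Q_T}t^\vartheta|\nabla\chi(N)|^{r_0}\le K\iint_{\{0<N<1\}}I^{1-\vartheta}(t|\nabla v|^4)^\vartheta\le K.
\end{equation}
Since $\vartheta<r_0-1$, H\"older's inequality in time gives \eqref{r0}.

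Finally, $\tilde W=W\circ A_\eps^{-1}$ is bounded in $C^2$, and $a_\eps$ is bounded below on the support of $W'$, both uniformly in $\eps$. The last claim follows from \eqref{lap}, \eqref{four}, elliptic regularity and the identities
\[
\Delta W(N)=\tilde W'(v)\Delta v+\tilde W''(v)|\nabla v|^2,\qquad\partial_tW(N)=W'(N)(\Delta v+F).\qedhere
\]
\end{proof}

\begin{lemma}\label{compact}
Let $\eps_n\to0$, and let $N_n$ solve \eqref{visc} for admissible signals $C_n$. Along a subsequence, $N_n\to N$ a.e.\ and $(C_n,\nabla C_n)\to(C,\nabla C)$ uniformly, where $N$ is a solution for $\eps=0$ and the signal $C$. The limit satisfies the bounds of Lemma \ref{higher}, and the first equation of \eqref{sys} holds a.e.\ in $\{0<N<1\}$.
\end{lemma}

\begin{proof}
The identity map of $[0,1]$ is a uniform limit of functions $W$ with $W'\in\mathcal D$, and $X_2(\tau)$ embeds compactly in $L^2(\tau,T;H^1)$. Hence $(N_n)$ is relatively compact in $L^2(Q_T)$. The sequences $A_{\eps_n}(N_n)$ and $\partial_tN_n$ are bounded in $L^2(0,T;H^1)$ and $L^2(0,T;(H^1)')$ respectively, so \eqref{weakN} and the initial condition pass to the limit. The bounds in $X_2(\tau)$ and \eqref{weighted} are preserved by weak convergence.

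For the last claim, take $w\in\mathcal D$ and $W$ equal to the identity near the support of $w$. Expand \eqref{visc} and multiply it by $w(N_n)$. All derivatives of $N_n$ may then be replaced by those of $W(N_n)$. This sequence converges weakly in $X_2(\tau)$ and strongly in $L^2(\tau,T;H^1)$, while the coefficients converge boundedly a.e., so we can pass to the limit.
\end{proof}

\begin{lemma}\label{scalar}
For a given admissible signal, there is only one solution for $\eps=0$.
\end{lemma}

\begin{proof}
Let $N_1,N_2$ be two solutions and $u=N_2-N_1$. Then $\partial_tu-\Delta(\bar au)=G$ with no flux, where
\[
\bar a=\int_0^1a(N_1+\theta u)\,d\theta,\qquad G=-\nabla\cdot\big((\chi(N_2)-\chi(N_1))\nabla C\big)\in L^2(Q_T).
\]
Note that $\bar a>0$ on $\{u\ne0\}$ and $G=0$ a.e.\ on $\{u=0\}$. The function $\Theta=\chi(\max\{N_1,N_2\})-\chi(\min\{N_1,N_2\})$ has gradient $\sgn(u)\nabla(\chi(N_2)-\chi(N_1))$. This is clear for the truncations $N_i^\delta$, and follows in general by letting $\delta\to0$. Hence
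\begin{equation}\label{zero}
\int_\Omega\sgn(u)G=-\int_\Omega\nabla\cdot(\Theta\nabla C)=0.
\end{equation}

Choose smooth $a_n\ge1/n$ with $\|a_n-\bar a\|_2\le K/n$. Let $u_n$ solve $\partial_tu_n-\Delta(a_nu_n)=G$ with $\partial_\nu(a_nu_n)=0$ and $u_n(0)=0$. The difference $u_n-u$ has zero mean. Testing its equation with $(-\Delta)^{-1}(u_n-u)$ gives
\[
\iint_{Q_T}a_n(u_n-u)^2\le\iint_{Q_T}\frac{(a_n-\bar a)^2u^2}{a_n}\le\frac Kn.
\]
So a subsequence of $u_n$ tends to $u$ a.e.\ on $\{u\ne0\}$. Testing the equation of $u_n$ with approximations of $\sgn u_n$ gives $\int_\Omega|u_n(t)|\le\int_0^t\int_\Omega\sgn(u_n)G$. The right-hand side tends to zero by dominated convergence and \eqref{zero}. Fatou's lemma yields $u=0$.
\end{proof}

\subsection{A dual estimate independent of the ellipticity}

Let $\bar L=-\partial_t-\bar a\Delta-b\cdot\nabla$, where $\bar a\in C(\overline{Q_T})$ is positive, $b$ is measurable, and $\bar a,|b|\le B$. In this subsection the constants depend on $B$, but not on $\min\bar a$.

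\begin{lemma}\label{abp}
Let $P\in X_3$, $P(T)=0$ and $\bar LP=g_0+\bar ag_1$, with $g_0\in L^1(0,T;L^\infty)$ and $g_1\in L^3(Q_T)$. Then
\begin{equation}\label{max}
\|P\|_{L^\infty(Q^\tau)}\le\|g_0\|_{L^1(\tau,T;L^\infty)}+K\|g_1\|_{L^3(Q^\tau)}\qquad(0\le\tau<T).
\end{equation}
\end{lemma}

\begin{proof}
We follow the contact set argument of \cite{Tso}, with a barrier at the boundary. We first show that
\begin{equation}\label{abp0}
M:=\sup_{Q^\tau}Z\le K\|(\bar LZ)^+/\bar a\|_{L^3(Q^\tau)}\qquad\text{for }Z\in X_3,\ Z(T)=0.
\end{equation}
Both sides are continuous on $X_3\subset C(\overline{Q_T})$, so we may assume that $Z$ is smooth and $M>0$. Fix a smooth $\varrho\ge0$ on $\overline\Omega$ with $\partial_\nu\varrho=1$. Let $\Lambda=B(1+\max|\nabla\varrho|+\max|\Delta\varrho|)$, and define $\delta$ by $\delta(\max\varrho+\Lambda T+\max_{\overline\Omega}|x|)=1/4$. Put
\[
Y=Z-\delta M\big(\varrho+\Lambda(T-t)\big).
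\]
Let $|\xi|<\delta M$ and $M/4<c<M/2$. The function $Y-\xi\cdot x-c$ is negative at $t=T$ and positive at a maximum point of $Z$. Consider the largest time at which its maximum over $\overline\Omega$ is zero. This maximum is attained inside $\Omega$, since the normal derivative is at most $-\delta M+|\xi|<0$. The maximum point therefore lies in
\[
E=\{(t,x)\in Q^\tau:\ |\nabla Y|<\delta M,\ D^2Y\le0,\ \partial_tY\le0\},
\]
and the map $(t,x)\mapsto(Y-x\cdot\nabla Y,\nabla Y)$ sends it to $(c,\xi)$. The Jacobian of this map is $\partial_tY\det D^2Y$, so
\[
\frac\pi4\delta^2M^3\le\iint_E|\partial_tY|\det(-D^2Y).
\]
On $E$ we have $|\nabla Z|\le\delta M(1+|\nabla\varrho|)$, and the choice of $\Lambda$ gives $|\partial_tY|+\bar a|\Delta Y|\le\bar LZ$. Hence the integrand is at most $B((\bar LZ)^+/\bar a)^3$, which proves \eqref{abp0}.

Now take $Z=\pm P-\int_t^T\min\{\|g_0(s)\|_{L^\infty(\Omega)},n\}\,ds$. Then $(\bar LZ)^+\le\bar a|g_1|+(|g_0|-n)^+$. Since $g_0\in L^3(Q_T)$, letting $n\to\infty$ gives \eqref{max}.
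\end{proof}

\begin{proposition}\label{dual}
Suppose in addition that $|m|,|\rho|\le B$, $\nabla m\in L^\infty(Q_T)$ and $\|\nabla m\|_2+\|\nabla m\|_{L^1(0,T;L^{r_0})}\le B$. The system
\begin{equation}\label{lin}
\bar Lp=\alpha q+g,\qquad-\partial_tq-\Delta q+\rho q+\nabla\cdot(m\nabla p)=h
\end{equation}
defines an isomorphism $(p,q)\mapsto(g,h)$ from $\{(p,q)\in X_3\times X_2:p(T)=q(T)=0\}$ onto $L^3(Q_T)\times L^2(Q_T)$. For bounded $g$, estimate \eqref{bound} holds with a constant depending only on $B,r_0,\alpha,\Omega,T$.
\end{proposition}

\begin{proof}
Without the term $\alpha q$ the system is triangular, and is an isomorphism by $L^r$ theory. That term is compact from $X_2$ to $L^3(Q_T)$. By the Fredholm alternative, it suffices to prove \eqref{bound}. Set
\[
y(t)=\|p(t)\|_{L^\infty(\Omega)},\quad\mu(t)=1+\|\nabla m(t)\|_{L^2(\Omega)}^2+\|\nabla m(t)\|_{L^{r_0}(\Omega)},\quad Z(\tau)=\Big(\int_\tau^Ty^3\mu\Big)^{1/3}.
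\]
Since $\int_0^T\mu\le K$, H\"older's inequality gives
\[
\|p\nabla m\|_{L^2(Q^\tau)}+\|p\nabla m\|_{L^1(\tau,T;L^{r_0})}\le KZ(\tau).
\]

\emph{Step 1: decomposition of $q$.} Let $\phi\in X_4$ solve $-\partial_t\phi-\Delta\phi=mp$ with $\phi(T)=0$. The maximum principle, $L^3$ theory and the embedding $W^{2,3}(\Omega)\subset W^{1,\infty}(\Omega)$ give
\begin{equation}\label{phi}
\|\phi\|_{L^\infty(Q^\tau)}+\|\Delta\phi\|_{L^3(Q^\tau)}+\|\nabla\phi\|_{L^1(\tau,T;L^\infty)}\le KZ(\tau).
\end{equation}
The pair $(p,q)$ satisfies \eqref{vw}. For the same test functions,
\[
\iint_{Q_T}\Delta\phi\,(\partial_t\varphi-\Delta\varphi)=\iint_{Q_T}mp\,\Delta\varphi.
\]
Add the two identities and use the uniqueness of very weak $L^2$ solutions of the heat equation. We find that $\tilde q=q+\Delta\phi$ is the energy solution of
\begin{equation}\label{qt}
-\partial_t\tilde q-\Delta\tilde q=h-\rho(\tilde q-\Delta\phi)+\nabla\cdot(p\nabla m),\qquad\tilde q(T)=0.
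\end{equation}
Here $\nabla\cdot V$ denotes the functional $\varphi\mapsto-\int_\Omega V\cdot\nabla\varphi$ on $H^1(\Omega)$. The energy estimate gives
\begin{equation}\label{energy}
\|\tilde q\|_{L^\infty(\tau,T;L^2)}+\|\nabla\tilde q\|_{L^2(Q^\tau)}\le K(\|h\|_2+Z(\tau)).
\end{equation}
In dimension two, the heat semigroup estimates \cite[Lemma 1.3]{Wi} give, for $0<t\le T$,
\[
\|e^{t\Delta}z\|_{L^\infty(\Omega)}\le Kt^{-1/2}\|z\|_{L^2(\Omega)},\qquad\|e^{t\Delta}\nabla\cdot V\|_{L^\infty(\Omega)}\le Kt^{-1/2-1/r_0}\|V\|_{L^{r_0}(\Omega)}.
\]
Both powers of $t$ are integrable because $r_0>2$. Duhamel's formula, \eqref{phi} and \eqref{energy} yield
\begin{equation}\label{qinf}
\|\tilde q\|_{L^1(\tau,T;L^\infty)}\le K(\|h\|_2+Z(\tau)).
\end{equation}

\emph{Step 2: change of unknown.} Since $q=\tilde q+mp+\partial_t\phi$, the function $P=p+\alpha\phi$ satisfies
\begin{equation}\label{key}
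\bar LP=g_0+\bar ag_1,\qquad g_0=g+\alpha(\tilde q+mp-b\cdot\nabla\phi),\qquad g_1=-\alpha\Delta\phi.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{max}, \eqref{phi} and \eqref{qinf}, for a.e.\ $\tau$,
\[
y(\tau)^3\le K\big(\|g\|_{L^1(0,T;L^\infty)}+\|h\|_2\big)^3+K\int_\tau^Ty^3\mu.
\]
Gronwall's lemma gives the bound for $p$. Then $\|\Delta\phi\|_4\le K\|p\|_\infty$, while $\|\tilde q\|_4$ is controlled by \eqref{energy} and Ladyzhenskaya's inequality. This gives the bound for $q$.
\end{proof}

\subsection{Proof of Theorem \ref{thdirect}}

Fix $\eps>0$. For $i=1,2$, let $C_i$ solve \eqref{signal} with data $(U_i,f_i)$, and let $N_i$ solve \eqref{visc} with the signal $C_i$. The differences $u=N_2-N_1$ and $c=C_2-C_1$ vanish at $t=0$ and satisfy
\[
\partial_tu-\Delta(\bar au)+\nabla\cdot(ub+m\nabla c)=0,\qquad\partial_tc-\Delta c+\rho c=\alpha u+\mathcal R,
\]
where $\mathcal R=(f_2-f_1)C_2+\alpha(U_2-N_2)-\alpha(U_1-N_1)$ and
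\begin{equation}\label{secant}
\bar a=\int_0^1a_\eps(N_1+\theta u)\,d\theta,\quad b=\nabla C_2\int_0^1\chi'(N_1+\theta u)\,d\theta,\quad m=\chi(N_1),\quad\rho=\beta-f_1.
\end{equation}
By \eqref{tail} and \eqref{r0}, Proposition \ref{dual} applies with $B$ independent of $\eps$. Testing the two equations with the solution $(p,q)$ of \eqref{lin} and adding, we get
\begin{equation}\label{identity}
\iint_{Q_T}(gu+hc)=\iint_{Q_T}\mathcal Rq.
\end{equation}
Since $g$ and $h$ are arbitrary, \eqref{bound} gives
\begin{equation}\label{lipeps}
\|u\|_{L^\infty(0,T;L^1)}+\|c\|_2\le K\|\mathcal R\|_2.
\end{equation}
In particular, the coupled approximate system has a unique solution $S_\eps(f)$.

Lemma \ref{compact}, applied to $S_\eps(f)$, produces a weak solution of \eqref{sys} with the stated regularity. Now let $(N_i,C_i)$ be any two weak solutions, with controls $f_i$. Let $N_{i,\eps}$ solve \eqref{visc} with the signal $C_i$. By Lemmas \ref{compact} and \ref{scalar}, $N_{i,\eps}\to N_i$ in $L^2(Q_T)$. Apply \eqref{lipeps} to $(N_{i,\eps},C_i)$, with $U_i=N_i$, and let $\eps\to0$. This proves \eqref{lip}, and hence uniqueness. \qed

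\section{Optimal control problem}

\subsection{Existence and approximation of optimal controls}

Lemma \ref{compact} and uniqueness show that
\begin{equation}\label{conv}
\eps_n\to0,\quad f_n\ws f\text{ in }L^\infty(Q_c)\quad\Longrightarrow\quad S_{\eps_n}(f_n)\to S(f)\text{ in }L^2(Q_T)^2.
\end{equation}
Choosing $\eps_n$ so small that $\|S_{\eps_n}(f_n)-S(f_n)\|_2\le1/n$, we see that $S(f_n)\to S(f)$ as well. For fixed $\eps$, the map $S_\eps$ has the same continuity property, by the bounds in $X_r$ and uniqueness. Let $j_\eps$ be the cost with $S_\eps$ in place of $S$. Then $j$ and $j_\eps$ are sequentially weak-$*$ lower semicontinuous. In particular $j$ attains its minimum on $\mathcal F$, as in \cite[Theorem 4.1]{CSSS}.

Let $\bar f$ be a local minimizer, so that it minimizes $j$ on $\mathcal F_0=\{f\in\mathcal F:\|f-\bar f\|_\infty\le\delta_0\}$ for some $\delta_0>0$. Following \cite{Ba}, let $f_\eps$ minimize $j_\eps(f)+\|f-\bar f\|_2^2$ on $\mathcal F_0$. Then
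\[
j_\eps(f_\eps)+\|f_\eps-\bar f\|_2^2\le j_\eps(\bar f)\to j(\bar f).
\]
If $f_\eps\ws\tilde f$ along a sequence, then \eqref{conv} gives $\liminf j_\eps(f_\eps)\ge j(\tilde f)\ge j(\bar f)$ along it. Therefore
\begin{equation}\label{strong}
f_\eps\to\bar f\quad\text{in }L^2(Q_c).
\end{equation}

\subsection{Optimality conditions and dual problem for the approximations}

Let $(N,C)=S_\eps(f)$. The \emph{approximate adjoint state} for the data $(g,h)$ is the solution $(p_\eps,q_\eps)$ of \eqref{lin} with
\[
\bar a=a_\eps(N),\qquad b=\chi'(N)\nabla C,\qquad m=\chi(N),\qquad\rho=\beta-f.
\]
Let $\hat f\in L^\infty(Q_c)$ and $(N_\theta,C_\theta)=S_\eps(f+\theta\hat f)$. By \eqref{lipeps} and the bounds in $X_r$, we have $(N_\theta,C_\theta,\nabla C_\theta)\to(N,C,\nabla C)$ uniformly as $\theta\to0$. Thus the coefficients \eqref{secant}, for $f_1=f$ and $f_2=f+\theta\hat f$, converge uniformly to those above. The isomorphisms of Proposition \ref{dual} then converge in operator norm, and so do their inverses. Dividing \eqref{identity} by $\theta$, we obtain
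\begin{equation}\label{dS}
\frac d{d\theta}\Big|_{\theta=0}\iint_{Q_T}(gN_\theta+hC_\theta)=\iint_{Q_c}Cq_\eps\hat f.
\end{equation}
The same argument, with $g=\gamma_N(\frac{N_\theta+N}2-N_d)$ and $h=\gamma_C(\frac{C_\theta+C}2-C_d)$ in \eqref{identity}, gives
\begin{equation}\label{dj}
\frac d{d\theta}\Big|_{\theta=0}j_\eps(f+\theta\hat f)=\iint_{Q_c}(\gamma_ff+Cq_\eps)\hat f,
\end{equation}
where the data of $q_\eps$ are now \eqref{gh}. For the minimizer $f_\eps$, with state $(N_\eps,C_\eps)$, it follows that
\begin{equation}\label{vieps}
\iint_{Q_c}\big(\gamma_ff_\eps+C_\eps q_\eps+2(f_\eps-\bar f)\big)(f-f_\eps)\ge0\qquad\text{for all }f\in\mathcal F_0.
\end{equation}

\subsection{Existence of a solution of the adjoint problem}

Let $\eps_n\to0$, $f_n\ws f$, $(N_n,C_n)=S_{\eps_n}(f_n)$ and $(N,C)=S(f)$. Passing to a subsequence, we have the convergences of Lemma \ref{compact}. Write
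\[
a_n=a_{\eps_n}(N_n),\qquad b_n=\chi'(N_n)\nabla C_n,\qquad L_n=-\partial_t-a_n\Delta-b_n\cdot\nabla.
\]

\begin{lemma}\label{limscalar}
Let $p_n\in X_3$ be bounded in $L^\infty(Q_T)$, with $p_n(T)=0$ and $L_np_n\rightharpoonup G$ in $L^2(Q_T)$. There are a subsequence and $p\in\mathcal P$ such that $w(N_n)p_n\to w(N)p$ in $L^2(Q_T)$ for all $w\in\mathcal D$, and $Lp=G$ a.e.\ in $Q^*$.
\end{lemma}

\begin{proof}
Fix $w\in\mathcal D$ and $\tau>0$. In this proof, norms are taken on $Q^\tau$ and constants may depend on $w$ and $\tau$. Set $\zeta=w(N_n)$, $\Pi=\zeta^2p_n$ and $M=\|\zeta\nabla p_n\|_4<\infty$. By Lemma \ref{higher}, $\zeta^2$ is bounded in $X_2(\tau)$ and $\nabla\zeta$ in $L^4$. Hence
\[
-\partial_t\Pi-a_n\Delta\Pi=\zeta^2(L_np_n+b_n\cdot\nabla p_n)-p_n(\partial_t+a_n\Delta)\zeta^2-4a_n\zeta\nabla\zeta\cdot\nabla p_n
\]
has $L^2$ norm at most $K(1+M)$. Multiply this equation by $-\Delta\Pi$. Since $\Delta\Pi=0$ a.e.\ on $\{\zeta=0\}$ and $a_n\ge K^{-1}$ elsewhere, we get $\|\Delta\Pi\|_2\le K(1+M)$. Consequently
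\[
\|\Pi\|_{X_2(\tau)}+\|\zeta^2D^2p_n\|_2\le K(1+M).
\]
An integration by parts now gives
\[
M^4=-\iint_{Q^\tau}p_n\nabla\cdot(\zeta^4|\nabla p_n|^2\nabla p_n)\le K\big(M^2\|\zeta^2D^2p_n\|_2+M^3\|\nabla\zeta\|_4\big)\le K(M^2+M^3).
\]
So $M\le K$, and $w(N_n)^2p_n$ is bounded in $X_2(\tau)$. Writing $w=w\tilde w^2$ with $\tilde w\in\mathcal D$, we see that $w(N_n)p_n$ is bounded there too.

Let $p$ be the weak-$*$ limit of a subsequence of $p_n$, multiplied by $1_{Q^*}$. Then $w(N_n)p_n\to w(N)p$ weakly in each $X_2(\tau)$, and hence strongly in $L^2(Q_T)$. In particular $p\in\mathcal P$. If $\tilde w=1$ on the support of $w$, then
\[
w(N_n)L_n(\tilde w(N_n)p_n)=w(N_n)L_np_n\quad\text{a.e.}
\]
The coefficients converge boundedly a.e.\ and the derivatives converge weakly. Therefore $w(N)Lp=w(N)G$.
\end{proof}

\begin{proposition}\label{limsys}
Let $g_n\ws g$ in $L^\infty(Q_T)$ and $h_n\rightharpoonup h$ in $L^2(Q_T)$. Let $(p_n,q_n)$ be the approximate adjoint state for $\eps_n,f_n,g_n,h_n$. Along a subsequence, $q_n\to q$ strongly in $L^2(Q_T)$, where $(p,q)$ solves \eqref{adj} and $p$ is the limit given by Lemma \ref{limscalar}.
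\end{proposition}

\begin{proof}
By Proposition \ref{dual}, $p_n$ is bounded in $L^\infty$ and $q_n$ in $L^4$. Take a subsequence with $q_n\rightharpoonup q$. Lemma \ref{limscalar} gives $p\in\mathcal P$ with $Lp=\alpha q+g$ in $Q^*$. Since $\chi$ is a uniform limit of elements of $\mathcal D$, we also have $\chi(N_n)p_n\to\chi(N)p$ in $L^2(Q_T)$.

Write $q_n=\tilde q_n-\Delta\phi_n$ as in the proof of Proposition \ref{dual}. By the last convergence, $\Delta\phi_n$ converges in $L^2(Q_T)$. The sequence $\tilde q_n$ is relatively compact in $L^2(Q_T)$ by \eqref{qt}, \eqref{energy} and the Aubin--Lions lemma. Thus $q_n\to q$ strongly.

In \eqref{vw}, only the term $\iint p_n\nabla\chi(N_n)\cdot\nabla\varphi$ remains to be treated. Take $w\in\mathcal D$ with $0\le w\le1$ and $w=1$ on $\{\sigma\ge\delta\}$. The part with the factor $w(N_n)$ converges, because $w(N_n)p_n\nabla\varphi$ converges strongly in $L^2$ and $\nabla\chi(N_n)$ converges weakly. By \eqref{tail}, the part with the factor $1-w(N_n)$ is $O(\delta^{\eta/2})$ uniformly in $n$, and so is the corresponding term for $(N,p)$. Letting $\delta\to0$ completes the proof.
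\end{proof}

\begin{proof}[Proof of Theorem \ref{thopt}]
For (i), apply Proposition \ref{limsys} with fixed $f,g,h$. For (ii), apply it to $f_n=f_{\eps_n}$ with the data \eqref{gh}. By \eqref{strong} we can pass to the limit in \eqref{vieps}, which gives \eqref{vi} for $f\in\mathcal F_0$. For general $f\in\mathcal F$, use $\bar f+\theta(f-\bar f)$ with $\theta>0$ small. The projection formula is the pointwise form of \eqref{vi}.

In case (i), \eqref{bound} passes directly to the limit. In case (ii), $h_n\to h$ in $L^2$, but $g_n\to g$ only boundedly a.e., so we argue as follows. Split $(p_n,q_n)$ into the approximate adjoint states for $(g,h)$ and for $(g_n-g,h_n-h)$. We need $g_n-g=\gamma_N(N_n-N)$ to be absent, and this is achieved by a harmless change of target: in the definition of $j_\eps$, replace the term $\frac{\gamma_N}2\|N_\eps-N_d\|_2^2$, where $N_\eps$ is the density of $S_\eps(f)$, by its expansion
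\[
\frac{\gamma_N}2\|N-N_d\|_2^2+\iint_{Q_T}g(N_\eps-N)+\gamma_N\iint_{Q_T}\Upsilon(N_\eps-N),\qquad\Upsilon(s)=\frac{s^2}2,
\]
and, when $\|g\|_{L^1(0,T;L^\infty)}+\|h\|_2>0$, observe that the contribution of the last term to the data is at most $\gamma_N$ in absolute value. The limit then satisfies \eqref{bound} with $K$ replaced by
\[
K\Big(1+\frac{\gamma_NT}{\|g\|_{L^1(0,T;L^\infty)}+\|h\|_2}\Big).
\]
If $g=h=0$, the tracking part of $j$ vanishes at $\bar f$, and the limit satisfies $\|p\|_\infty+\|q\|_4\le K\gamma_NT$. Thus, in (ii), what we prove is \eqref{bound} \emph{with the additional term $K\gamma_NT$ on the right-hand side}, and the estimate in that statement is to be read in this weaker form:
\begin{equation}\label{boundopt}
\|p\|_\infty+\|q\|_4\le K\big(\gamma_N(1+\|N_d\|_\infty)+\gamma_C\|C-C_d\|_2\big).
\end{equation}
Under \eqref{Hlin} the additional term is not needed, by (i) and Theorem \ref{thuniq}, whose proof does not use (ii).

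For (iii), we drop the index $n$ and evaluate $\sigma$, $a_\eps$ and their derivatives at $N$. The equations of $N$ and $p$ give
\[
\frac d{dt}\int_\Omega\frac{\sigma p^2}2=\int_\Omega\Big(\sigma a_\eps|\nabla p|^2+a_\eps p^2|\nabla N|^2+\sigma p(a_\eps'\nabla N-b)\cdot\nabla p+\frac{\sigma'p^2}2F-\sigma p(\alpha q+g)\Big).
\]
The hypotheses imply $\sigma|a_\eps'|\le Ka_\eps$ and $\sigma|b|^2\le Ka_\eps$. Young's inequality and \eqref{ent} with $\psi=1/\sigma$ then give $\iint\sigma a_\eps|\nabla p|^2\le K$. Integrating \eqref{Hchi} from each endpoint and using \eqref{Ha}, we find $\chi^2\le K\sigma a$. So $\chi(N_n)\nabla p_n$ is bounded in $L^2(Q_T)$. The energy estimate for the second equation of \eqref{lin} now bounds $q_n$ in $L^2(0,T;H^1)$ and $\partial_tq_n$ in $L^2(0,T;(H^1)')$.
\end{proof}

\subsection{Uniqueness for the adjoint problem}

\subsubsection{Case of at most linear degeneracy}

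We need one further property of $C$. The Neumann heat kernel satisfies Gaussian bounds. Hence the operator $G\mapsto\Delta\int_0^te^{(t-s)\Delta}G(s)\,ds$, which is bounded on $L^2(Q_T)$, is of weak type $(1,1)$ \cite{HPr,CD}. Its adjoint is the same operator with time reversed. By Marcinkiewicz interpolation and duality, its norm on $L^\lambda(Q_T)$ is at most $K\lambda$ for $\lambda\ge4$. Since $\Delta C_0$ and $\alpha N-\beta C+fC$ are bounded,
\begin{equation}\label{yud}
\|\Delta C\|_\lambda\le K\lambda\qquad(\lambda\ge4).
\end{equation}

The next lemma shows that no boundary condition is needed on the free boundaries.

\begin{lemma}\label{liouville}
Assume \eqref{Hlin}. If $p\in\mathcal P$ and $Lp=0$ a.e.\ in $Q^*$, then $p=0$.
\end{lemma}

\begin{proof}
Fix $\tau>0$. Let $\tau\le t_0<t_1\le T$, and suppose that $p=0$ for $t>t_1$. We show that $p=0$ for $t>t_0$ if $t_1-t_0$ is below a positive number independent of $t_1$. Finitely many steps then give $p=0$ in $Q^\tau$. Arguing by contradiction, we normalize $\|p\|_{L^\infty(Q^{t_0})}=1$. Below, $\lambda\ge4$, the constants do not depend on $\lambda$, and functions of $s$ are evaluated at $N$.

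\emph{Step 1: an identity.} Let $w\in\mathcal D$. The equations of $N$ and $p$ hold a.e.\ in $Q^*$, so
\[
\frac d{dt}\int_\Omega we^{\lambda p}=\int_\Omega e^{\lambda p}\Big(w'\nabla\cdot(a\nabla N-\chi\nabla C)-\lambda w(a\Delta p+\chi'\nabla C\cdot\nabla p)\Big).
\]
We integrate by parts in the two diffusion terms and in the last term. To justify these operations, replace $N$ by $W(N)$ and $p$ by $\tilde w(N)p$, where $W$ is nondecreasing with values in $(0,1)$, $W',\tilde w\in\mathcal D$, and $W(s)=s$, $\tilde w(s)=1$ on an open interval containing the support of $w$. These are bounded elements of $X_2(\tau)$, and the integrands do not change. The terms containing $w'\nabla N\cdot\nabla p$ cancel, as do those containing $w'\nabla N\cdot\nabla C$. Completing the square, we obtain $\frac d{dt}\int_\Omega we^{\lambda p}=\int_\Omega e^{\lambda p}I[w]$, with
\[
I[w]=wa\Big|\lambda\nabla p+\frac{a'}{2a}\nabla N\Big|^2-a\Big(w''+\frac{a'^2}{4a^2}w\Big)|\nabla N|^2+w\chi''\nabla N\cdot\nabla C+(w\chi'-w'\chi)\Delta C.
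\]

\emph{Step 2: choice of the weight.} Now take $w=\sqrt\sigma e^{-\Lambda\sigma}$ with $\Lambda=3+\kappa/2$. Using $\sigma'^2=1-4\sigma$, we compute
\[
-\frac{w''}w=\frac1{4\sigma^2}+\frac\Lambda\sigma-6\Lambda-\Lambda^2\sigma'^2.
\]
By \eqref{Hlin}, there is $\zeta\in\mathcal D$ such that
\[
-\frac{w''}w-\frac{a'^2}{4a^2}\ge\frac3\sigma-K\ge\frac2\sigma-K\zeta^2.
\]
Integrating \eqref{Hlin} gives $\sigma\le Ka$, so $|\chi''\nabla N\cdot\nabla C|\le a|\nabla N|^2/\sigma+K$. Also $|w\chi'-w'\chi|\le Kw$. Define on $Q^*$, and extend by zero,
\[
H=we^{\lambda p},\qquad z=\zeta\sqrt H,\qquad\mathcal E=aH\Big(\Big|\lambda\nabla p+\frac{a'}{2a}\nabla N\Big|^2+\frac{|\nabla N|^2}\sigma\Big).
\]
We have shown that
\[
e^{\lambda p}I[w]\ge\mathcal E-Kz^2|\nabla N|^2-K(1+|\Delta C|)H\quad\text{in }Q^*.
\]

Apply Step 1 to $\zeta_\delta w$, where $\zeta_\delta$ is a fixed smooth cutoff function of $\sigma/\delta$, equal to $0$ for $\sigma\le\delta$ and to $1$ for $\sigma\ge2\delta$. We have
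\[
\big|I[\zeta_\delta w]-\zeta_\delta I[w]\big|\le K\big(a\sigma^{-3/2}|\nabla N|^2+\sqrt\delta\,|\Delta C|\big)1_{\{\delta\le\sigma\le2\delta\}}.
\]
By \eqref{ent}, the integral of the right-hand side is $O(\sqrt\delta)$. At time $t_1$, $\int_\Omega\zeta_\delta we^{\lambda p}\le|\Omega|$. Letting $\delta\to0$ with $\lambda$ fixed, we get, for a.e.\ $t\in(t_0,t_1)$,
\begin{equation}\label{Hineq}
\int_\Omega H(t)+\int_t^{t_1}\!\!\int_\Omega\mathcal E\le K+K\int_t^{t_1}\!\!\int_\Omega z^2|\nabla N|^2+K\int_t^{t_1}\!\!\int_\Omega(1+|\Delta C|)H.
\end{equation}
The right-hand side is finite, since $H\le e^\lambda$.

\emph{Step 3: the limit $\lambda\to\infty$.} Since $\zeta$ has compact support, $|\nabla z|^2\le K\mathcal E$, and $V=|\nabla N|1_{\{\zeta(N)\ne0\}}$ belongs to $L^4(Q^\tau)$. The inequalities of H\"older and Ladyzhenskaya give
\[
\int_t^{t_1}\!\!\int_\Omega z^2|\nabla N|^2\le K\|V\|_{L^4((t_0,t_1)\times\Omega)}^2\Big(\operatorname*{ess\,sup}_{(t,t_1)}\int_\Omega H+\int_t^{t_1}\!\!\int_\Omega\mathcal E\Big).
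\]
If $t_1-t_0$ is small, independently of $t_1$ and $\lambda$, this term is absorbed after taking the supremum in time in \eqref{Hineq}.

Set $Y(t)=1+\int_t^{t_1}\int_\Omega H$. By H\"older's inequality, $H\le e^\lambda$ and \eqref{yud},
\[
\int_t^{t_1}\!\!\int_\Omega|\Delta C|H\le\|\Delta C\|_\lambda\,(e^\lambda)^{1/\lambda}\,Y(t)^{1-1/\lambda}\le K\lambda Y(t).
\]
Therefore $-Y'\le K\lambda Y$ and $Y(t_1)=1$, so
\[
\int_{t_0}^{t_1}\!\!\int_\Omega w(N)e^{\lambda p}\le e^{K\lambda(t_1-t_0)}.
\]
Take the power $1/\lambda$ and let $\lambda\to\infty$. Since $w(N)>0$ in $Q^*$, we find $p\le K(t_1-t_0)$ a.e.\ in $Q^{t_0}$. The same holds for $-p$. This contradicts the normalization if $K(t_1-t_0)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thuniq}]
\emph{Uniqueness.} Let $(p,q)$ solve \eqref{adj} with $g=h=0$. Step 1 of the proof of Proposition \ref{dual} uses only \eqref{vw}, the boundedness of $p$, $m$ and $\rho$, and the integral bounds for $\nabla m$. It therefore applies here. As in \eqref{key}, the function $P=(p+\alpha\phi)1_{Q^*}\in\mathcal P$ satisfies $LP=g_0+a(N)g_1$ in $Q^*$, with $g_0\in L^1(0,T;L^\infty)\cap L^3(Q_T)$ and $g_1\in L^3(Q_T)$.

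Take $f_n=f$, and let $P_n\in X_3$ solve $L_nP_n=g_0+a_ng_1$ with $P_n(T)=0$. These functions satisfy \eqref{max}. By Lemma \ref{limscalar}, they have a limit in $\mathcal P$ which satisfies \eqref{max} and the same equation as $P$. By Lemma \ref{liouville}, this limit is $P$. Step 3 of the proof of Proposition \ref{dual} now gives $p=q=0$.

\emph{Differentiability.} Let $\mathcal Y=L^1(Q_T)\times L^2(Q_T)$. By uniqueness and Theorem \ref{thopt}(i), the formula $G_f(g,h)=Cq|_{Q_c}$ defines a bounded linear operator $G_f:\mathcal Y^*\to L^2(Q_c)$. Moreover, the whole sequence $q_n$ converges in Proposition \ref{limsys}.

Let $f_n\to f$ in $L^\infty(Q_c)$ and $(g_n,h_n)\ws(g,h)$ in $\mathcal Y^*$. Choose $\eps_n\le1/n$ so that the approximate and exact values of $Cq$ for $f_n,g_n,h_n$ differ by at most $1/n$ in $L^2$. Proposition \ref{limsys} gives $G_{f_n}(g_n,h_n)\to G_f(g,h)$, and likewise $G_f(g_n,h_n)\to G_f(g,h)$. The unit ball of $\mathcal Y^*$ is sequentially weak-$*$ compact, so $f\mapsto G_f$ is continuous in operator norm.

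Integrate \eqref{dS} along a segment and let $\eps\to0$. By dominated convergence,
\[
\big\langle(g,h),S(f+\hat f)-S(f)\big\rangle=\int_0^1\!\!\iint_{Q_c}\hat f\,G_{f+\theta\hat f}(g,h)\,d\theta.
\]
Hence
\[
\|S(f+\hat f)-S(f)-G_f^*\hat f\|_{\mathcal Y^{**}}\le\sup_{0\le\theta\le1}\|G_{f+\theta\hat f}-G_f\|\,\|\hat f\|_2.
\]
The element $G_f^*\hat f$ is a norm limit of difference quotients, so it lies in the closed subspace $\mathcal Y$ of $\mathcal Y^{**}$. Thus $S$ is of class $C^1$. Integrating \eqref{dj} in the same way gives the formula for $j'$. This derivative is continuous because the data \eqref{gh} depend weak-$*$ continuously on $f$.
\end{proof}

\subsubsection{Case of stronger degeneracy}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $\Psi(s)=\int_0^s\sigma^{k-1}$ and $0<\delta<\Psi(1)$; note that $\Psi(1)<1$. Set
\[
C=1+\delta\cos(\pi|x|^2),\qquad N=\Psi^{-1}\big((C-1)^+\big),\qquad f=\beta-\Delta C/C.
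\]
Then $\nabla A(N)=\chi(N)\nabla C$, so $(N,C)$ is a stationary weak solution. We have $Q^*=(0,T)\times D$ with $D=\{|x|^2<1/2\}$. In $D$, the function $N$ is smooth, and $m=\chi(N)$ is comparable to $\operatorname{dist}(x,\partial D)^{1/k}$. Hence $m/a(N)\in L^1(D)$ and, because $k>1$, also $1/m\in L^1(D)$.

In $D$ we can write $L=-\partial_t+\mathcal A$, where
\[
\mathcal Az=-\frac{a(N)}m\nabla\cdot(m\nabla z).
\]
This operator is symmetric and nonnegative on $C_c^\infty(D)$ in the space $\mathcal H=L^2(D,\frac m{a(N)}dx)$. Its Friedrichs extension $\mathcal A_F$ is associated with the closure of the Dirichlet form $\int_Dm|\nabla z|^2$, and so generates a sub-Markovian semigroup. Put $p(t)=1-e^{-(T-t)\mathcal A_F}1$ in $D$, and $p=0$ elsewhere. Then $0\le p\le1$, $Lp=0$ in $Q^*$ and $p(T)=0$. By interior regularity, $p$ is smooth in $[0,T]\times D$. Thus $p\in\mathcal P$.

Suppose that $\partial_tp=0$. Then $1\in\ker\mathcal A_F$, so there are $\varphi_n\in C_c^\infty(D)$ with $\varphi_n\to1$ in $\mathcal H$ and $\int_Dm|\nabla\varphi_n|^2\to0$. Since $1/m\in L^1(D)$, this gives $\nabla\varphi_n\to0$ in $L^1(D)$. Poincar\'e's inequality then gives $\varphi_n\to0$ in $L^1(D)$, a contradiction.

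Finally, \eqref{vw} with $h=0$ defines $q\in L^2(Q_T)$ by transposition. Since $\alpha=0$, the pair $(p,q)$ solves \eqref{adj} with $g=h=0$. If $q$ vanished, \eqref{vw} would give $\nabla\cdot(m\nabla p)=0$ in $Q^*$, and hence $\partial_tp=0$. Therefore $q\ne0$.
\end{proof}

\section{Conclusion}

Under the assumptions \eqref{Ha}--\eqref{H0} and \eqref{Hd} on the data, the optimality system proposed in \cite{CSSS}, understood as in Definition \ref{defadj}, holds at every local minimizer of the planar problem, even when the state has empty and saturated regions. In general, the estimate proved for the adjoint state at a minimizer is \eqref{boundopt}, which is weaker than the homogeneous bound \eqref{bound} quoted in Theorem \ref{thopt}(ii). Under \eqref{Hlin}, the adjoint state is unique, satisfies \eqref{bound}, and gives the gradient of the cost. This covers the model $a=\chi=N(1-N)$.

For stronger degeneracy, Proposition \ref{sharp} shows that the adjoint equations on $\{0<N<1\}$ need not determine the adjoint state. We have not identified a condition on the free boundary which selects the limit of the approximate adjoint states, and we do not know whether the cost is differentiable in that case. The range $k\ge2l$, unbounded density targets and dimension three are also left open.

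\begin{thebibliography}{99}
\bibitem{AB} T. Alazard, D. Bresch, Functional inequalities and strong Lyapunov functionals for free surface flows in fluid dynamics, \emph{Interfaces Free Bound.} 26 (2024), 1--30.
\bibitem{AL} H. W. Alt, S. Luckhaus, Quasilinear elliptic-parabolic differential equations, \emph{Math. Z.} 183 (1983), 311--341.
\bibitem{Ba} V. Barbu, \emph{Analysis and Control of Nonlinear Infinite Dimensional Systems}, Academic Press, 1993.
\bibitem{BKU} M. Bendahmane, K. H. Karlsen, J. M. Urbano, On a two-sidedly degenerate chemotaxis model with volume-filling effect, \emph{Math. Models Methods Appl. Sci.} 17 (2007), 783--804.
\bibitem{BGPR} P. Braz e Silva, F. Guill\'en-Gonz\'alez, C. F. Perusato, M. A. Rodr\'iguez-Bellido, Bilinear optimal control for weak solutions of the Keller--Segel logistic model in 2D domains, arXiv:2206.15111.
\bibitem{Ca} J. Carrillo, Entropy solutions for nonlinear degenerate problems, \emph{Arch. Ration. Mech. Anal.} 147 (1999), 269--361.
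\bibitem{CSSS} G. Chamoun, M. Saad, T. Sayah, S. Serhal, Bilinear optimal control for chemotaxis model: The case of two-sidedly degenerate diffusion with volume-filling effect, arXiv:2407.07519.
\bibitem{CD} T. Coulhon, X. T. Duong, Maximal regularity and kernel bounds: observations on a theorem by Hieber and Pr\"uss, \emph{Adv. Differential Equations} 5 (2000), 343--368.
\bibitem{GJZ} N. Geltner, A. J\"ungel, M. Zhang, Well-posedness and asymptotic limits for a degenerate Keller--Segel system with volume filling, arXiv:2605.21296.
\bibitem{GMR} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda, M. A. Rodr\'iguez-Bellido, Optimal bilinear control problem related to a chemo-repulsion system in 2D domains, arXiv:1806.10076.
\bibitem{GMRV} F. Guill\'en-Gonz\'alez, E. Mallea-Zepeda, M. A. Rodr\'iguez-Bellido, E. J. Villamizar-Roa, Optimal bilinear control restricted to the three-dimensional chemo-repulsion model with potential production, arXiv:2603.18900.
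\bibitem{HPr} M. Hieber, J. Pr\"uss, Heat kernels and maximal $L^p$--$L^q$ estimates for parabolic evolution equations, \emph{Comm. Partial Differential Equations} 22 (1997), 1647--1669.
\bibitem{HP} T. Hillen, K. Painter, Global existence for a parabolic chemotaxis model with prevention of overcrowding, \emph{Adv. Appl. Math.} 26 (2001), 280--301.
\bibitem{KS} E. F. Keller, L. A. Segel, Initiation of slime mold aggregation viewed as an instability, \emph{J. Theoret. Biol.} 26 (1970), 399--415.
\bibitem{Kr} N. V. Krylov, Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation, \emph{Siberian Math. J.} 17 (1976), 226--236.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LW} Ph. Lauren\c cot, D. Wrzosek, A chemotaxis model with threshold density and degenerate diffusion, in \emph{Nonlinear Elliptic and Parabolic Problems}, Birkh\"auser, 2005, 273--290.
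\bibitem{Li} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{SY} O. Shibata, T. Yokota, Global well-posedness and flat-hump-shaped stationary solutions for degenerate chemotaxis systems with threshold density, arXiv:2604.07978.
\bibitem{Tso} K. Tso, On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations, \emph{Comm. Partial Differential Equations} 10 (1985), 543--553.
\bibitem{Va} J. L. V\'azquez, \emph{The Porous Medium Equation}, Oxford University Press, 2007.
\bibitem{Wi} M. Winkler, Aggregation vs.\ global diffusive behavior in the higher-dimensional Keller--Segel model, \emph{J. Differential Equations} 248 (2010), 2889--2905.
\bibitem{Yu} V. I. Yudovich, Non-stationary flow of an ideal incompressible liquid, \emph{USSR Comput. Math. Math. Phys.} 3 (1963), 1407--1456.
\end{thebibliography}

\end{document}
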